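\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\neig}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}_B}
\newcommand{\gs}{\gamma^{\ast}}

\begin{document}

\begin{center}
{\bf\LARGE Tight Limits on Stochastic Decoding of LDPC Codes\\[4pt] with XOR Check Nodes}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Stochastic decoders of low-density parity-check codes owe much of their simplicity to check nodes that consist only of XOR gates. The Markov based stochastic decoder of Noorshams and Iyengar comes with an error guarantee of order $1/k$ in the message dimension $k$. We determine how far this can be improved if the XOR gates are kept and the variable nodes may encode and decode their messages arbitrarily. First, for a check node with $d$ inputs, with shared randomness and no feedback, the smallest worst-case mean-squared error is $4^{-k/d}/\min\{k,d\}$, up to universal constant factors. Bernoulli streams are therefore order-optimal exactly when $k=\order(d)$. Second, we consider regular codes with degrees $3\le d_v<d_c$ on the Gaussian channel, and extrinsic decoders that keep no state between iterations. For large $k$, the best density-evolution threshold attainable with XOR check nodes differs from the sum-product threshold by $\Theta(4^{-k/(d_c-1)})$, whereas unrestricted check nodes attain $\order(4^{-k})$. Both lower bounds follow from an entropy inequality for sums of real numbers observed through an XOR.
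\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes are usually decoded by the sum-product (SP) algorithm, which exchanges real numbers along the edges of a factor graph~\cite{RU}. In a parallel circuit, these numbers are expensive both to transport and to combine. Stochastic decoders~\cite{GR,Win,TGM} replace each number by a stream of random bits, and the check node update then reduces to an XOR gate. The same gate appears in Gallager's hard-decision algorithms~\cite{Gal}, in later decoders with binary and binary-vector messages~\cite{LPK,LLR}, and in recent work on quantum codes~\cite{QSD}.

Noorshams and Iyengar~\cite{NI} introduced Markov based stochastic decoding (MbSD) in order to obtain quantitative guarantees for this approach. They gave an $\order(1/k)$ bound on the variance of the marginals in terms of the message dimension, and their simulations showed the same slow rate in the bit error rate gap. Their design makes two separate choices: probabilities are represented by Bernoulli streams, and check nodes compute an XOR. This raises several questions. Which choice is responsible for the rate $1/k$? Can a better representation make the same gates compute the SP update to high precision? How close to the SP threshold can such a decoder operate?

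We answer these questions with matching upper and lower bounds. For one check node with $d$ inputs, shared randomness and no feedback, the optimal worst-case mean-squared error has order $4^{-k/d}/\min\{k,d\}$. Thus the gates force the rate $1/k$ until $k$ is comparable to $d$. From then on, each further bit of accuracy costs $d$ message bits, just as if the inputs took turns on the wire. We then show that the same exponent governs decoding. On the Gaussian channel, for regular codes and for extrinsic decoders without memory (a class that contains MbSD), the smallest gap to the SP threshold has order $4^{-k/(d_c-1)}$.

Earlier analyses of decoders with XOR check nodes~\cite{Gal,LPK,LLR,NI} fix a representation of the messages, and we know of no converse that covers all representations of a given dimension. Limited message precision has been studied without a restriction on the gates. Kudekar et al.~\cite{KRI} analyzed saturated SP, and Kartowsky and Tal~\cite{KT} found the power law for the information lost in quantizing a channel once. Jain et al.~\cite{JKLM} proved that finite message alphabets shift the threshold for reconstruction on trees by an inverse power of the alphabet size. Arguments based on alphabet size alone cannot produce the factor $d$ in our exponent, since that factor disappears when the gates are unrestricted.

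An XOR is also a multiple-access channel. Such a channel computes efficiently the functions that match its algebra~\cite{KM,NG}, while for certain other functions linear zero-error codes do no better than routing~\cite{AFKZ}. Closest to our first result are the lower bounds on $\mathbb{F}_2$-linear sketches of Boolean inputs~\cite{KMSY,YZ}. Our bound for $k=\order(d)$ is essentially of that kind. Boolean inputs yield nothing once $k\ge d$, however, because they can then be transmitted in full. Our main technical contribution, Lemma~\ref{LemXor}, handles real inputs, nonlinear encoders and every $k$.

Section~\ref{SecBack} reviews the SP algorithm, density evolution and stochastic decoding. Section~\ref{SecRes} defines the decoders under study and states Theorems~\ref{ThmCheck} and~\ref{ThmThresh}. The proofs occupy Section~\ref{SecProof}, and supporting arguments are collected in the appendices.

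\section{Background and Problem Setup}\label{SecBack}

\subsection{The Sum-Product Algorithm}

We write $i,j$ for variable nodes, $a,b$ for check nodes, and $\neig(\cdot)$ for neighborhoods in the factor graph. A belief about a bit can be given as the probability $\alpha$ that the bit is one, as the bias $\theta=1-2\alpha$, or as the log-likelihood ratio (LLR) $\Lambda=2\tanh^{-1}\theta$. In the SP algorithm, a variable node adds LLRs and a check node multiplies biases. A check node with $d$ inputs therefore computes
\begin{align}\label{EqF}
F(\alpha_1,\ldots,\alpha_d)\;=\;\frac12-\frac12\prod_{j=1}^d(1-2\alpha_j).
\end{align}
Its output LLR is no larger in magnitude than any of its input LLRs.

\subsection{Density Evolution}

Fix degrees $3\le d_v<d_c$, and let $d=d_c-1$ and $D=(d_v-1)d$. As usual in density evolution, we work on the infinite $(d_v,d_c)$-regular factor tree. A uniformly random codeword $x$ is sent, and node $i$ receives $y_i=(-1)^{x_i}+n_i$. The noise variables $n_i$ are independent, centered and Gaussian with variance $1/\gamma$. Given $x_i=0$, the channel LLR has distribution $N(2\gamma,4\gamma)$.

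By a \emph{channel} $W=(W_0,W_1)$ we mean an observation of a uniform bit, with conditional distributions $W_0$ and $W_1$. The posterior bias $\theta$ and LLR $\Lambda$ are then random variables. The channel is \emph{symmetric} if $\theta$ and $-\theta$ have the same distribution. We write $W\preceq W'$ if $W$ can be simulated by randomly processing the output of $W'$. Define
\[
\beta(W)=\E\sqrt{1-\theta^2},\qquad m(W)=\E[\Lambda^2].
\]
By Jensen's inequality, $W\preceq W'$ implies $\beta(W)\ge\beta(W')$ and $m(W)\le m(W')$.

Let $T_\gamma W$ be the channel that observes $x_i$ through $y_i$ and through independent $W$-observations of the $D$ other bits in $d_v-1$ of its checks. The map $T_\gamma$ preserves symmetry and the order $\preceq$. The SP messages are described by the increasing sequence $W^{t+1}=T_\gamma W^t$, where $W^{-1}$ is the useless channel.

For symmetric channels, the Bhattacharyya parameters $\beta$ multiply at a variable node, and a check node maps $\beta$ to at most $1-(1-\beta)^d$; see~\cite[Ch.~4]{RU}. Hence
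\begin{align}\label{EqBhat}
\beta(T_\gamma W)\;\le\;e^{-\gamma/2}\,g(\beta(W)),\qquad g(\beta):=\big(1-(1-\beta)^d\big)^{d_v-1}.
\end{align}
The SP threshold $\gs\in(0,\infty)$ is the infimum of those $\gamma$ for which $\beta(W^t)\to0$. This convergence holds for every $\gamma>\gs$.

\subsection{Stochastic Decoding}

Suppose that input $j$ of a check node sends $k$ independent bits of mean $\alpha_j$. The bitwise XOR of these words consists of $k$ independent bits of mean $F(\alpha)$, and their average has mean-squared error $F(1-F)/k$. MbSD~\cite{NI} uses the XOR at every iteration. Its variable nodes pass the incoming words and a fresh channel word through a two-state Markov chain, and they form the next outgoing word by resampling the output of the chain. (The message dimension is called $2k$ in~\cite{NI} and $k$ here.)

\section{Decoder Model and Main Results}\label{SecRes}

\subsection{Decoders with XOR Check Nodes}

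Throughout, $\omega$ denotes a random seed that is available to all nodes and is independent of the codeword and the noise. Private randomness is a special case.

We begin with a single check node. A \emph{$k$-bit scheme} consists of measurable encoders $\phi_j(\alpha_j,\omega)\in\{0,1\}^k$ and an estimate $\widehat F$ that is a function of $\omega$ and $Z=\bigoplus_{j=1}^d\phi_j(\alpha_j,\omega)$. Its optimal error is
\[
\Delta(k,d)\;:=\;\inf_{\text{schemes}}\;\sup_{\alpha\in[0,1]^d}\;\E\big[(\widehat F-F(\alpha))^2\big].
\]
In a scheme \emph{with feedback}, the bits are sent one at a time, and each may also depend on the earlier bits of $Z$. We denote the corresponding error by $\Delta_{\rm fb}(k,d)$.

Next we consider the regular tree. A \emph{$k$-bit XOR decoder} starts from $Z^{-1}_{a\to i}=0$ and, for $t=0,1,\ldots$, exchanges the messages
\begin{align}
Z^t_{i\to a}&\;=\;\phi^t_{i\to a}\Big(y_i,\;\big(Z^{t-1}_{b\to i}\big)_{b\in\neig(i)\setminus\{a\}},\;\omega\Big)\;\in\;\{0,1\}^k,\label{EqVar}\\
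Z^t_{a\to i}&\;=\;\bigoplus_{j\in\neig(a)\setminus\{i\}}Z^t_{j\to a}.\label{EqChk}
\end{align}
Its decision $\widehat x_i^{\,t}$ is a function of $y_i$, $(Z^t_{a\to i})_{a\in\neig(i)}$ and $\omega$. All these functions are arbitrary. They may depend on the edge, the iteration and $\gamma$, and no symmetry is assumed.

The decoder \emph{succeeds} if $\sup_i\Prob(\widehat x_i^{\,t}\ne x_i)\to0$. Let $\gamma_k$ be the infimum of those $\gamma$ at which some $k$-bit XOR decoder succeeds. Define $\gamma_k^{\rm free}$ in the same way, with~\eqref{EqChk} replaced by an arbitrary $k$-bit function of the same $d$ messages and $\omega$.

\subsection{Discussion of the Model}

The model keeps the wires and check nodes of MbSD and places no limit on the logic at the variable nodes. Besides MbSD, it contains the decoders of~\cite{LPK,LLR} and Gallager's hard-decision algorithms. It also allows noise dependent scaling, correlated or deterministic streams, and algebraic encodings. Our lower bounds apply to all of these. The matching constructions show that the bounds are tight, and we do not propose them as hardware designs.

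Rule~\eqref{EqVar} is extrinsic and uses only the latest messages, so edge memories~\cite{TGM} are excluded from the threshold result. Some restriction on memory is necessary there, since a node with unlimited memory can spread one long message over many iterations.

\subsection{Main Theoretical Results}

\begin{theorem}[A single check node]\label{ThmCheck}
There are universal constants $c,C>0$ such that, for all integers $k,d\ge1$:
\begin{enumerate}[(a)]
\item $\Delta(k,d)\;\ge\;c\,4^{-k/d}/\min\{k,d\}$.
\item $\Delta(k,d)\;\le\;C\,4^{-k/d}/\min\{k,d\}$.
\item If $k\le d/4$, then also $\Delta_{\rm fb}(k,d)\ge c/k$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
Consider the tree with one check node and $d+1$ variable nodes, one of which has channel belief $1/2$. The marginal of that node is $F(\alpha)$. Part (a) therefore limits any guarantee on marginals that holds for all trees. It applies to every extrinsic decoder with XOR check nodes, with or without memory, if $k$ counts all the bits sent on an edge. Part (c) covers non-extrinsic decoders as well. Parts (a) and (b) together show that the rate $1/k$ of Bernoulli streams is order-optimal if and only if $k/d$ is bounded.

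\medskip
Theorem~\ref{ThmCheck} concerns worst-case inputs, and a good decoder need not imitate the SP messages at all. The next result shows that the same exponent nevertheless determines the decoding performance.

\begin{theorem}[Regular codes on the Gaussian channel]\label{ThmThresh}
Let $3\le d_v<d_c$. There are positive constants $c,C,k_0$, depending only on $(d_v,d_c)$, such that:
\begin{enumerate}[(a)]
\item For every $k\ge1$ and $\gamma\le\gs+c\,4^{-k/(d_c-1)}$, every $k$-bit XOR decoder has $\Prob(\widehat x_i^{\,t}\ne x_i)\ge c$ for all $i$ and $t$. In particular, $\gamma_k\ge\gs+c\,4^{-k/(d_c-1)}$.
\item For $k\ge k_0$, we have $\gamma_k\le\gs+C\,4^{-k/(d_c-1)}$.
\item For $k\ge k_0$, we have $\gamma_k^{\rm free}\le\gs+C\,4^{-k}$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
The smallest message dimension with which an XOR decoder comes within $\epsilon$ of the SP threshold is thus
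\[
k\;=\;\frac{d_c-1}{2}\,\log_2\frac1\epsilon\;+\;\order(1)\qquad(\epsilon\to0).
\]
With unrestricted check nodes, $\frac12\log_2(1/\epsilon)+\order(1)$ bits suffice. For the $(3,6)$ codes simulated in~\cite{NI}, XOR check nodes therefore require messages that are asymptotically at least five times as long. The decoder in part (b) uses the gates only to forward all $d_c-1$ inputs. No other use of them reduces the gap by more than a constant factor.

\section{Proof of the Main Results}\label{SecProof}

The lower bounds rest on one observation. Changing an input from $\xi$ to $\xi'$ alters the XOR in the same way as changing it from $\xi'$ to $\xi$, but the two changes move a real sum in opposite directions. An accurate receiver must therefore be able to tell $\xi$ from $\xi'$, and this consumes information separately for each input. Entropy arguments that contrast the integers with groups of exponent two are also used in additive combinatorics~\cite{GMT}.

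\subsection{Proof of Part (a) of Theorem~\ref{ThmCheck}}

\begin{lemma}\label{LemXor}
Let $A_1,\ldots,A_d$ be independent and uniform on $[0,1)$. For all measurable $\phi_j:[0,1)\to\{0,1\}^k$ and all $\psi:\{0,1\}^k\to\mathbb{R}$,
\[
\E\Big[\Big(\psi\Big(\bigoplus_{j=1}^d\phi_j(A_j)\Big)-\sum_{j=1}^dA_j\Big)^2\Big]\;\ge\;\frac{d}{120}\,4^{-k/d}.
\]
\end{lemma}

By conditioning, the bound also holds when $\phi_j$ and $\psi$ depend on a seed independent of the $A_j$. When $d$ divides $k$, giving each input its own $k/d$ bits achieves $(d/12)\,4^{-k/d}$, so the lemma is then tight within a factor of ten.

\begin{proof}
Let $S_0=0$ and $S_j=S_{j-1}\oplus\phi_j(A_j)$. The conditional expectation of the error given $A_1,\ldots,A_j$ has the form $\psi_j(S_j)-A_1-\cdots-A_j$ for some function $\psi_j$. Martingale increments are orthogonal, so the mean-squared error is at least $\sum_jV_j$, where
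\[
V_j\;=\;\sum_s\Prob(S_{j-1}=s)\,\var\big(e_s(A_j)\big),\qquad e_s(\xi):=\psi_j\big(s\oplus\phi_j(\xi)\big)-\xi .
\]
Fix $j$. Write $p(s)=\Prob(S_{j-1}=s)$, and let $P(z\,|\,\xi)=p(z\oplus\phi_j(\xi))$ be the distribution of $S_j$ given $A_j=\xi$.

\emph{Step 1: exchanging two inputs.} Fix $\xi,\xi'$, and set $v=\phi_j(\xi)\oplus\phi_j(\xi')$ and $\delta_s=e_s(\xi)-e_s(\xi')$. Replacing $s$ by $s\oplus v$ exchanges the two arguments of $\psi_j$. Hence
\[
\delta_s+\delta_{s\oplus v}=-2(\xi-\xi'),\qquad\text{and so}\qquad\delta_s^2+\delta_{s\oplus v}^2\ge2(\xi-\xi')^2 .
\]
It follows that
\begin{align}\label{EqSwap}
\sum_sp(s)\,\delta_s^2\;\ge\;(\xi-\xi')^2\sum_s\min\{p(s),p(s\oplus v)\}\;=\;(\xi-\xi')^2\,J(\xi,\xi'),
\end{align}
where $J(\xi,\xi'):=\sum_z\min\{P(z\,|\,\xi),P(z\,|\,\xi')\}\le1$.

\emph{Step 2: an upper bound on the overlap.} For $|\tau|\le1/2$, let $A'=A_j+\tau \bmod 1$. Then $A'$ is uniform, so $\E[(e_s(A_j)-e_s(A'))^2]\le4\var(e_s(A_j))$. Also $|A_j-A'|\ge|\tau|$. Averaging~\eqref{EqSwap} gives $\tau^2\,\E[J(A_j,A')]\le4V_j$. Integrating over $\tau$, we obtain
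\begin{align}\label{EqUp}
\iint J(\xi,\xi')\,d\xi\,d\xi'\;\le\;\int_{\mathbb{R}}\min\{1,4V_j/\tau^2\}\,d\tau\;=\;8\sqrt{V_j}.
\end{align}

\emph{Step 3: a lower bound on the overlap.} We use a continuous form of Massey's guessing inequality~\cite{Mas}. Let $f$ be a density on $[0,1)$ with differential entropy $h(f)$ in nats, and let $f^*$ be its decreasing rearrangement. Among densities on $[0,\infty)$ with a given mean, the exponential has the largest entropy. Therefore
\[
\iint\min\{f(\xi),f(\xi')\}\,d\xi\,d\xi'\;=\;2\int\xi f^*(\xi)\,d\xi\;\ge\;2e^{h(f)-1}.
\]
Apply this to the density $P(z\,|\,\cdot)/\Prob(S_j=z)$ of $A_j$ given $S_j=z$, and average over $z$. Jensen's inequality yields $\iint J\ge2e^{h(A_j|S_j)-1}$.

\emph{Step 4: counting information.} Since $h(A_j)=0$, we have $h(A_j\,|\,S_j)=-I_j$, where
\[
I_j\;:=\;I(A_j;S_j)\;=\;H(S_j)-H(S_{j-1}).
\]
Comparison with~\eqref{EqUp} gives $V_j\ge e^{-2I_j}/(16e^2)$. The sum of the $I_j$ telescopes to $H(S_d)\le k\ln2$. By convexity, $\sum_jV_j\ge d\,4^{-k/d}/(16e^2)$, and $16e^2<120$.
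\end{proof}

To deduce part (a), let $n=\min\{k,d\}$. Draw the inputs at random, with $1-2\alpha_j=e^{-A_j/n}$ for $j\le n$ and $\alpha_j=0$ for $j>n$. Given $\omega$, the last $d-n$ messages are constants, and $1-2F=\exp(-\sum_{j\le n}A_j/n)$ lies in $[1/e,1]$.

Project $1-2\widehat F$ onto this interval and apply $-n\ln(\cdot)$. The result estimates $\sum_{j\le n}A_j$ with error at most $2en|\widehat F-F|$. Lemma~\ref{LemXor} now gives
\[
\Delta(k,d)\;\ge\;\frac{4^{-k/n}}{480\,e^2\,n}\;\ge\;\frac{4^{-k/d}}{1920\,e^2\min\{k,d\}}.
\]
Part (c) is proved in Appendix~\ref{AppFb}.

\subsection{Proof of Part (b) of Theorem~\ref{ThmCheck}}

Bernoulli streams have error at most $1/(4k)$, which suffices whenever $k/d$ is bounded. It is thus enough to construct, for each integer $q\ge0$, a scheme with at most $d(q+C_0)$ bits and error $\order(4^{-q}/d)$, where $C_0$ is universal.

One bit carries the sign of the product in~\eqref{EqF}. It remains to estimate $P=\prod_jp_j$, where $p_j=|1-2\alpha_j|$. Put $v_j=d(1-p_j)\in[0,d]$ and $s=\sum_j(1-p_j)$, so that $P\le e^{-s}$. Each sender will describe $v_j$ coarsely in a slot of its own, and will send a refinement through a shared hash.

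\paragraph{Quantization.} The seed supplies independent uniform variables $\omega_j\in[0,1)$. For an integer $\ell\ge0$, let $\mathcal{G}_{j,\ell}$ be the set of points of $\omega_j+2^{-\ell}\mathbb{Z}$ in the interval $(1/(1+v_j),\,1]$. Define
\[
N_{j,\ell}=|\mathcal{G}_{j,\ell}|\le2^\ell,\qquad Q_{j,\ell}=2^{-\ell}\sum_{u\in\mathcal{G}_{j,\ell}}u^{-2}.
\]
Given the seed, $N_{j,\ell}$ determines $Q_{j,\ell}$. The latter is a randomly shifted Riemann sum of a decreasing function with integral $v_j$ and supremum at most $(1+v_j)^2$. Hence
\begin{align}\label{EqQuant}
\E[Q_{j,\ell}]=v_j,\qquad|Q_{j,\ell}-v_j|\le2^{-\ell}(1+v_j)^2.
\end{align}

\paragraph{Encoding.} Sender $j$ writes $N_{j,q}$ in its own slot of $q+1$ bits. Say that the sender has \emph{class} $n$ if $2^n\le1+v_j<2^{n+1}$; the possible classes are $0\le n\le\log_2(1+d)$. Its \emph{symbol} is then $N_{j,q+2n}-4^nN_{j,q}$, an integer of absolute value at most $4^n$.

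The \emph{pattern} of class $n$ is the vector of length $d$ that holds the symbols of the senders in that class and is blank elsewhere. Let $\rho_n=2^{-n/2}$, and let $\mathcal{L}_n$ be the set of all such vectors with at most $\rho_nd$ non-blank entries. Then
\[
|\mathcal{L}_n|\;\le\;(e/\rho_n)^{\rho_nd}\,4^{(n+1)\rho_nd}.
\]
Reserve a block of $\lceil\log_2(|\mathcal{L}_n|(1+d)^6)\rceil$ bits for class $n$. For each such block, the seed assigns an independent uniform word to every pair (sender, symbol). A sender writes its word in the block of its class, and zeros in all positions it does not use. The total length of the blocks is
\[
\order\Big(d\sum_n(n+1)2^{-n/2}+\log^2(1+d)\Big)=\order(d),
\]
as required.

\paragraph{Decoding.} Call a class \emph{overloaded} if its pattern is not in $\mathcal{L}_n$. This property depends only on $\alpha$. Since $\sum_j(1+v_j)=d(1+s)$, an overloaded class satisfies $2^{n/2}<1+s$.

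For each class, the receiver searches $\mathcal{L}_n$ for a vector consistent with the received block. By a union bound, the probability that some wrong vector is consistent in some class is at most $(1+d)^{-5}$. Outside this \emph{bad event}, the receiver identifies the overloaded classes and recovers the patterns of all the others.

Let $s_0=q+\ln d$. If an overloaded class has $2^{n/2}\ge1+s_0$, the estimate is zero. Otherwise it is $\prod_j\widehat p_j$, where $\widehat p_j=1-Q_{j,q+2n}/d$ for a sender in a recovered class $n$, and $\widehat p_j=1-Q_{j,q}/d$ for the remaining senders.

Finally, the receiver clips each $1-Q_{j,q}/d$ to $[0,1]$ and multiplies these numbers. By~\eqref{EqQuant}, the result is always within $2^{-q}(1+d)^2$ of $P$. The estimate is projected onto the interval of that radius around this result. The projection never increases the error, and it limits the contribution of the bad event to $4\cdot4^{-q}/(1+d)$.

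\paragraph{Error.} It remains to bound the error of the estimate formed from the true patterns. If the first rule sets it to zero, then $s>s_0$ and $P^2\le4^{-q}/d$.

Otherwise the $\widehat p_j$ are independent and unbiased. Let $\mu=1+\min\{s,s_0\}$. In both recovered and overloaded classes, \eqref{EqQuant} gives $|\widehat p_j-p_j|\le\varepsilon:=4\cdot2^{-q}\mu^4/d$. Writing $\sigma_j^2=\var(\widehat p_j)$, we obtain
\[
\E\Big[\Big(\prod_j\widehat p_j-P\Big)^2\Big]=\prod_j(p_j^2+\sigma_j^2)-\prod_jp_j^2\le\sum_j\sigma_j^2\prod_{i\ne j}(p_i+\sigma_i^2)\le d\varepsilon^2e^{1-s+d\varepsilon^2}.
\]
Because $\mu\le1+s_0$, the quantity $d\varepsilon^2=16\cdot4^{-q}\mu^8/d$ is bounded by a universal constant. Because $\mu\le1+s$, so is $\mu^8e^{-s}$. The error is therefore $\order(4^{-q}/d)$.

\subsection{Proof of Part (a) of Theorem~\ref{ThmThresh}}

We must compare a decoder with SP over arbitrarily many iterations. To do so we track Bayes risks under all priors. For any channel $W$ and $u\in\mathbb{R}$, define
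\[
r_W(u)\;:=\;\frac{\int\min\{dW_0,\,e^u\,dW_1\}}{\min\{1,e^u\}}\;\in\;[0,1].
\]
Blackwell's theorem for two hypotheses~\cite{Bla} states that $W\preceq W'$ if and only if $r_W\ge r_{W'}$ everywhere. The value $r_W(0)=\E[1-|\theta|]$ is twice the smallest error probability. A channel is symmetric exactly when $r_W$ is even, and in that case
\begin{align}\label{EqRisk}
r_W(u)\;=\;\E_0\big[\min\{1,e^{|u|-\Lambda}\}\big],
\end{align}
where the subscript indicates that the bit is zero. Let $W[\kappa]$ be the channel that reveals the bit with probability $\kappa$ and otherwise acts as $W$. Then $r_{W[\kappa]}=(1-\kappa)\,r_W$.

The derivative of the function $g$ in~\eqref{EqBhat} is log-concave and vanishes at $0$ and $1$. Hence $g$ has exactly one fixed point $\beta_0\in(0,1)$, with $g(\beta)<\beta$ on $(0,\beta_0)$ and $g(\beta)>\beta$ on $(\beta_0,1)$. Fix $\beta_0<\beta_1<\beta_2<1$ such that
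\begin{align}\label{EqBasin}
e^{-\gs/4}g(\beta)<\beta\qquad\text{for all }\beta\in(0,\beta_2].
\end{align}
Let $\Gamma=[\gs/2,2\gs]$ and $\eta=\beta_1^2/4$. From now on, all constants depend only on $(d_v,d_c)$. The next three lemmas are proved in Appendices~\ref{AppTail}--\ref{AppLoss}.

\begin{lemma}\label{LemTail}
There is a constant $K$ such that, for the SP sequence at any $\gamma\in\Gamma$, the inequality $\beta(W^t)\ge\beta_1$ implies $m(W^t)\le K$.
\end{lemma}

\begin{lemma}\label{LemPert}
There are positive constants $K'\ge K$, $B$, $c_1$, $C_1$ with the following property. Let $\ind(u)$ be the indicator of $|u|\le B$. For every symmetric $W$ with $m(W)\le K$, all $\gamma\le\gamma'$ in $\Gamma$, and all $0\le\kappa\le1/(16D^2)$:
\begin{enumerate}[(i)]
\item $m(T_\gamma W)\le K'$, and $r_{T_\gamma W}(u)\ge1/2$ for $|u|>B$;
\item $r_{T_\gamma(W[\kappa])}\;\ge\;r_{T_\gamma W}-\kappa/8-D\kappa\,\ind$;
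\item $c_1(\gamma'-\gamma)\,\ind\;\le\;r_{T_\gamma W}-r_{T_{\gamma'}W}\;\le\;C_1(\gamma'-\gamma)$.
\end{enumerate}
\end{lemma}

Now fix an XOR decoder. After conditioning on $\omega$, we may assume that it is deterministic. Let $O^t_{i\to a}$ be the observation $(y_i,(Z^{t-1}_{b\to i})_{b\ne a})$ in~\eqref{EqVar}, viewed as a channel from $x_i$. Let $\widetilde O^{t+1}_{i\to a}$ consist of $y_i$ and the $D$ observations $O^t_{j\to b}$ with $b\in\neig(i)\setminus\{a\}$ and $j\in\neig(b)\setminus\{i\}$. This is what node $i$ would know if the check nodes lost nothing. The $D$ observations come from disjoint subtrees, so they are independent channels from their respective bits.

\begin{lemma}\label{LemLoss}
There is a constant $c_2>0$ with the following property. If $\gamma\in\Gamma$ and each of these $D$ observations has $r(0)\ge\eta$, then
\[
r_{O^{t+1}_{i\to a}}\;\ge\;r_{\widetilde O^{t+1}_{i\to a}}+c_2\,4^{-k/d}\,\ind .
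\]
\end{lemma}

Set $\kappa=c_34^{-k/d}$ and $\epsilon=\eta\kappa/(2C_1)$. Here $c_3>0$ is small enough that $(D+1)c_3\le c_2$, $\kappa\le1/(16D^2)$ and $\epsilon\le\gs/2$ for all $k$. It suffices to treat $\gamma=\gs+\epsilon$, because a randomized decoder can simulate a noisier channel.

Let $W^t$ be the SP sequence at $\gs-\epsilon$, where SP fails. By~\eqref{EqBhat} and~\eqref{EqBasin}, we have $\beta(W^t)\ge\beta_1$ for every $t$, and hence $m(W^t)\le K$. Moreover, $\beta(W)^2\le2r_W(0)$ for any channel, so~\eqref{EqRisk} gives $r_{W^t}\ge r_{W^t}(0)\ge2\eta$. We claim that
\begin{align}\label{EqInv}
r_{O^t_{i\to a}}\;\ge\;(1-\kappa)\,r_{W^t}\qquad\text{for every edge and every }t\ge0.
\end{align}

For $t=0$, apply Lemma~\ref{LemPert}(iii) to the useless channel. This gives $r_{O^0_{i\to a}}\ge r_{W^0}-\eta\kappa$, which implies~\eqref{EqInv}.

Suppose that~\eqref{EqInv} holds at time $t$. By Blackwell's theorem, every $O^t_{j\to b}\preceq W^t[\kappa]$, and therefore $\widetilde O^{t+1}_{i\to a}\preceq T_\gamma(W^t[\kappa])$. Lemma~\ref{LemPert}(ii) and (iii), together with $2C_1\epsilon\le\kappa/4$, give
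\[
r_{\widetilde O^{t+1}_{i\to a}}\;\ge\;r_{W^{t+1}}-3\kappa/8-D\kappa\,\ind .
\]
The hypothesis of Lemma~\ref{LemLoss} follows from~\eqref{EqInv}, so
\[
r_{O^{t+1}_{i\to a}}\;\ge\;r_{W^{t+1}}-3\kappa/8+\kappa\,\ind .
\]
For $|u|\le B$, the right side exceeds $r_{W^{t+1}}$. For $|u|>B$, it exceeds $(1-\kappa)r_{W^{t+1}}$, since $r_{W^{t+1}}(u)\ge1/2$. This proves~\eqref{EqInv}.

The decision $\widehat x_i^{\,t}$ is based on $O^{t+1}_{i\to a}$ and $Z^t_{a\to i}$, which are independent given $x_i$. The first has $r(0)\ge\eta$. The second has $r(0)\ge1-\prod_j\E|\theta_j|\ge\eta$, where $\theta_j$ is the posterior bias of $O^t_{j\to a}$. The minimum of two products is at least the product of the minima, so the pair has $r(0)\ge\eta^2$. Hence $\Prob(\widehat x_i^{\,t}\ne x_i)\ge\eta^2/2$.

\subsection{Proof of Parts (b) and (c) of Theorem~\ref{ThmThresh}}

We need a quantizer that is accurate under all priors at once. It is constructed in Appendix~\ref{AppQuant}.

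\begin{lemma}\label{LemQuant}
There is a constant $C_2$ such that, for every $\delta\in(0,1)$, every symmetric $W$ with $m(W)\le K'$ has a symmetric quantization $\overline W$ with at most $C_2/\sqrt\delta$ levels and $r_{\overline W}\le r_W+\delta$.
\end{lemma}

\paragraph{Forwarding.} Divide each message into $d$ slots of $q=\lfloor k/d\rfloor$ bits, and number the neighbors of each check from $1$ to $d+1$. Neighbor $j\le d$ writes a $q$-bit label in slot $j$, and neighbor $d+1$ writes its label in every slot. Neighbor $d+1$ then receives the other labels directly. Neighbor $j\le d$ finds label $d+1$ in slot $j$ and cancels it from the other slots. Thus each variable node learns all $D$ labels that it needs for an outgoing message.

\paragraph{Following the SP sequence.} Put $\kappa=8C_2^2\,4^{-q}$, so that $2^q$ levels suffice in Lemma~\ref{LemQuant} with $\delta=\kappa/8$. Let
\[
\gamma'=\gs+\kappa,\qquad\gamma=\gamma'+(D+1)\kappa/c_1.
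\]
Take $k$ large enough that $\gamma\in\Gamma$, $\kappa\le1/(16D^2)$ and $\beta_1/(1-\kappa)\le\beta_2$. We construct a decoder that succeeds at $\gamma$.

Let $W^t$ be the SP sequence at $\gamma'$, and let $\tau<\infty$ be the first time at which $\beta(W^\tau)<\beta_1$. Define symmetric channels $X^t$ by\footnote{Every concave function $R$ on $(0,\infty)$ with $0\le R(\lambda)\le\min\{1,\lambda\}$ equals $\int\min\{dX_0,\lambda\,dX_1\}$ for some channel $X$. Take outputs $z\in[0,\infty]$, with $X_1((\lambda,\infty])=R'(\lambda+)$ and $X_0(dz)=z\,X_1(dz)$, and place the remaining mass of $X_0$ at infinity. In our case $R$ is a minimum of two concave functions.}
\[
r_{X^t}\;=\;\min\big\{1,\;r_{W^t}/(1-\kappa)\big\}.
\]
Then $X^t\preceq W^t\preceq X^t[\kappa]$, and $m(X^t)\le m(W^t)\le K$ for $t<\tau$.

We arrange by induction that, for every $t\le\tau$, each label sent at time $t$ can be processed into an $X^t$-observation of its bit. This is trivial for $t=-1$, since $X^{-1}$ is useless. If it holds for some $t<\tau$, then a variable node can simulate $T_\gamma X^t$. By Lemma~\ref{LemPert}(iii) and (ii),
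\begin{align*}
r_{T_\gamma X^t}\;&\le\;r_{T_{\gamma'}X^t}-(D+1)\kappa\,\ind\\
&\le\;r_{T_{\gamma'}(X^t[\kappa])}+\kappa/8-\kappa\,\ind\;\le\;r_{W^{t+1}}+\kappa/8-\kappa\,\ind.
\end{align*}
The node quantizes this observation by Lemma~\ref{LemQuant}. With $\kappa/8$ to spare, the risk of the new label is at most
\begin{align}\label{EqSlack}
r_{W^{t+1}}+3\kappa/8-\kappa\,\ind\;\le\;r_{W^{t+1}}/(1-\kappa),
\end{align}
where we used Lemma~\ref{LemPert}(i) for $|u|>B$. The risk is also at most one, and so it is at most $r_{X^{t+1}}$. Blackwell's theorem completes the induction. At time $\tau$, we have $\beta(X^\tau)\le\beta(W^\tau)/(1-\kappa)\le\beta_2$.

\paragraph{Driving the error to zero.} Starting from $X^\tau$, the nodes apply the SP rules followed by the better of two symmetric quantizers. The first divides the range of $\theta$ into $2^q-1$ equal cells. It raises $\beta$ by at most some $\epsilon_q$ that tends to zero as $q\to\infty$, because $\sqrt{1-\theta^2}$ is uniformly continuous.

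The second reports the sign of $\Lambda$ and whether $|\Lambda|>L:=\ln(1/\beta)$. Merging LLRs within an interval of length $L$ multiplies their contribution to $\beta=\int\sqrt{dW_0\,dW_1}$ by at most $e^{L/4}$. Each of the two outer cells contributes at most $(\beta e^{-L/2})^{1/2}$, by the Chernoff bound. The new parameter is therefore at most $3\beta^{3/4}$.

Let $\chi(\beta)=\min\{\beta+\epsilon_q,\,3\beta^{3/4}\}\ge\beta$. One iteration maps the parameter $\beta$ of the labels to at most
\begin{align}\label{EqEnd}
\chi\Big(e^{-\gs/4}\,\chi\big(1-(1-\beta)^d\big)^{d_v-1}\Big).
\end{align}
(The inner $\chi$ is needed only for part (c).) Since $d_v\ge3$, this expression is $\order(\beta^{9/8})$ near zero, uniformly in $q$. It also converges uniformly to $e^{-\gs/4}g(\beta)$ as $q\to\infty$. By~\eqref{EqBasin}, for large $q$ it is smaller than $\beta$ throughout $(0,\beta_2]$. Its iterates therefore tend to zero, and so does the bit error probability. As $\gamma-\gs=\order(4^{-k/d})$, part (b) follows.

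\paragraph{Unrestricted check nodes.} For part (c), take $q=k$ and $\kappa=8d_vC_2^2\,4^{-k}$. Each check node now simulates $X^t$ from its incoming labels, applies the SP rule, and quantizes the result by Lemma~\ref{LemQuant} with $\delta=\kappa/(8d_v)$.

An inequality $r_{\overline W}\le r_W+\delta$ says that, for all $p,p'\ge0$,
\[
\int\min\{p\,d\overline W_0,p'\,d\overline W_1\}\;\le\;\int\min\{p\,dW_0,p'\,dW_1\}+\delta\min\{p,p'\}.
\]
Take $p$ and $e^{-u}p'$ to be the likelihoods of a further independent observation and integrate. This shows that the inequality survives when that observation is added to both channels. The $d_v-1$ additional quantizations therefore raise the risk at a variable node by at most $\kappa/8$, which~\eqref{EqSlack} allows. They do not raise $m$, so Lemma~\ref{LemQuant} still applies at the variable node. After time $\tau$, the check nodes also use the two quantizers above, and~\eqref{EqEnd} applies. Hence $\gamma_k^{\rm free}-\gs=\order(4^{-k})$.

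\section{Conclusion}

We have determined the best accuracy that XOR check nodes can deliver without feedback. Bernoulli streams are order-optimal while the message dimension is at most proportional to the check degree. For longer messages, the error can be made exponentially small, but its exponent is only that of forwarding the inputs separately. For regular codes on the Gaussian channel, the same exponent gives the exact order of the threshold gap of extrinsic decoders without memory.

Two questions remain open. Our exchange argument does not apply with feedback, and we do not know the order of $\Delta_{\rm fb}(k,d)$ when $k/d$ is large. We also do not know how much of the improvement over $1/k$ is attainable with variable nodes as simple as those of MbSD.

\appendix

\section{Proof of Part (c) of Theorem~\ref{ThmCheck}}\label{AppFb}

This is a standard parity-query argument, in the spirit of~\cite{KMSY,YZ}. Let $n=4k\le d$, and let $A_1,\ldots,A_n$ be independent fair bits. Set $1-2\alpha_j=e^{-A_j/n}$ for $j\le n$, and $\alpha_j=0$ otherwise. Every Boolean function of one bit is affine. Given $\omega$ and the earlier bits of $Z$, the next bit of $Z$ is therefore an affine function of $A$. Given $\omega$ and $Z$, the vector $A$ is thus uniform on an affine subspace of dimension at least $3k$.

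Group the coordinates that are not constant on this subspace according to their linear parts. There are at least $3k$ groups and at most $4k$ coordinates, so at least $2k$ groups are singletons. Coordinates in different groups are uncorrelated. Hence $\var(\sum_jA_j\,|\,Z,\omega)\ge k/2$. The reduction used in part (a) gives $\Delta_{\rm fb}(k,d)\ge(k/2)/(2en)^2=1/(128e^2k)$.

\section{Proof of Lemma~\ref{LemTail}}\label{AppTail}

Let $\Lambda^t$ be the LLR of $W^t$, and let $\Lambda_{\rm ch}$ be the channel LLR. The SP rules give
\begin{align}\label{EqMag}
|\Lambda^{t+1}|\;\le\;|\Lambda_{\rm ch}|+\sum_{b=1}^{d_v-1}\;\min_{1\le j\le d}|\Lambda^t_{b,j}|,
\end{align}
where the $|\Lambda^t_{b,j}|$ are independent copies of $|\Lambda^t|$. In particular, every $m(W^t)$ is finite.

Suppose that $\beta(W^t)=\E[1/\cosh(\Lambda^t/2)]\ge\beta_1$. Then $\Prob(|\Lambda^t|\le B_0)\ge(\beta_0+\beta_1)/2$ for some constant $B_0$. By~\eqref{EqMag}, for all $z,z'>0$ and all times $s$,
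\[
\Prob\big(|\Lambda^{s+1}|\le(d_v-1)z+z'\big)\;\ge\;g\big(\Prob(|\Lambda^s|\le z)\big)-\Prob(|\Lambda_{\rm ch}|>z').
\]
The iterates of $g$ starting from $(\beta_0+\beta_1)/2$ tend to one. Setting $p=1/(8d_v^2)$, we can therefore find constants $n$ and $B_1$ such that $\Prob(|\Lambda^{t+n}|\le B_1)\ge1-p$. Since $W^t\preceq W^{t+n}$, formula~\eqref{EqRisk} yields
\[
1-p\;\le\;r_{W^{t+n}}(B_1)\;\le\;r_{W^t}(B_1)\;\le\;1-\tfrac12\Prob_0(\Lambda^t>B_1+1)\;\le\;1-\tfrac14\Prob(|\Lambda^t|>B_1+1).
\]

As $d\ge2$, the square of each minimum in~\eqref{EqMag} is at most $(B_1+1)^2+|\Lambda^t_{b,2}|^2\,\mathbb{I}(|\Lambda^t_{b,1}|>B_1+1)$. By the Cauchy--Schwarz inequality,
\[
m(W^t)\;\le\;m(W^{t+1})\;\le\;d_v\,\E[\Lambda_{\rm ch}^2]+d_v^2\big((B_1+1)^2+4p\,m(W^t)\big).
\]
Because $4pd_v^2=1/2$, this bounds $m(W^t)$ by a constant.

\section{Proof of Lemma~\ref{LemPert}}\label{AppPert}

Let $Y$ be the channel obtained from $T_\gamma W$ by revealing one of the $D$ input bits. Since $d\ge2$, every check still has an unrevealed input. The bound~\eqref{EqMag} thus shows that both $m(T_\gamma W)$ and $m(Y)$ are at most
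\[
K':=d_v\max_{\gamma\in\Gamma}\E[\Lambda_{\rm ch}^2]+d_v^2K.
\]
By~\eqref{EqRisk} and Chebyshev's inequality, both channels have $r(u)\ge1-K'/u^2$. Take $B=4\sqrt{DK'}$. Both risks are then at least $1-1/(16D)$ for $|u|>B$, which proves (i).

For (ii), condition on the set of revealed inputs and keep only the terms in which at most one is revealed:
\[
r_{T_\gamma(W[\kappa])}\;\ge\;(1-\kappa)^Dr_{T_\gamma W}+D\kappa(1-\kappa)^{D-1}r_Y\;\ge\;r_{T_\gamma W}-D\kappa(1-r_Y)-D^2\kappa^2.
\]
Here $D\kappa(1-r_Y)\le\kappa/16+D\kappa\,\ind$ and $D^2\kappa^2\le\kappa/16$.

For (iii), let $\Phi$ be the standard normal distribution function and $f_\gamma$ the density of $N(2\gamma,4\gamma)$. For every real $v$,
\[
\frac{\partial}{\partial\gamma}\,\E_0\big[\min\{1,e^{v-\Lambda_{\rm ch}}\}\big]
=\frac{\partial}{\partial\gamma}\Big[\Phi\Big(\frac{v-2\gamma}{2\sqrt\gamma}\Big)+e^v\,\Phi\Big(\frac{-v-2\gamma}{2\sqrt\gamma}\Big)\Big]=-2f_\gamma(v).
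\]
Let $\Sigma$ be the sum of the incoming check LLRs, whose distribution does not depend on $\gamma$. By~\eqref{EqRisk},
\[
\frac{\partial}{\partial\gamma}\,r_{T_\gamma W}(u)=-2\,\E_0\big[f_\gamma(|u|-\Sigma)\big].
\]
The expectation is bounded above uniformly on $\Gamma$. For $|u|\le B$ it is also bounded below by a positive constant, because $|\Sigma|\le\sqrt{2K'}$ with probability at least $1/2$.

\section{Proof of Lemma~\ref{LemLoss}}\label{AppLoss}

Since $O^{t+1}_{i\to a}\preceq\widetilde O^{t+1}_{i\to a}$, only $|u|\le B$ needs attention. Below, $c$ denotes positive constants that may change from line to line.

\emph{The inputs are spread out.} The LLR of each $O^t_{j\to b}$ is the sum of the channel LLR and the LLR $\Lambda'$ of the incoming messages. These messages alone have $r(0)=\E[2/(1+e^{|\Lambda'|})]\ge\eta$. Hence $|\Lambda'|\le\ln(4/\eta)$ with probability at least $\eta/2$. Given $x_j$ and the messages, the channel LLR is Gaussian with mean $\pm2\gamma$ and variance $4\gamma$. The total LLR therefore has density at least $c$ on $[0,1]$. Consequently, for some constant $p>0$, the distribution of the posterior bias $\theta_j$ dominates $p$ times the distribution of $e^{-1-A}$, where $A$ is uniform on $[0,1)$.

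\emph{One check node loses information.} Fix $b\in\neig(i)\setminus\{a\}$. The bits $x_j$ with $j\in\neig(b)\setminus\{i\}$ are independent, and so are the pairs $(\theta_j,Z^t_{j\to b})$. The posterior bias of $x_i$ given their $d$ observations is $\Theta=\prod_j\theta_j$. Given only $Z^t_{b\to i}$, it is $\widehat\Theta=\E[\Theta\,|\,Z^t_{b\to i}]$.

By thinning each pair independently, we obtain an event $\mathcal{E}$ of probability $p^d$ with the following property. Conditionally on $\mathcal{E}$, the pairs remain independent and $\theta_j=e^{-1-A_j}$ with $A_j$ uniform. Under this conditioning, each $Z^t_{j\to b}$ can be represented as a function of $A_j$ and an independent seed. Moreover, $\Theta=\exp(-d-\sum_jA_j)\in[e^{-2d},e^{-d}]$. Project $\widehat\Theta$ onto this interval, take logarithms, and apply Lemma~\ref{LemXor}. This gives
\begin{align}\label{EqMse}
\E\big[(\Theta-\widehat\Theta)^2\,;\,\mathcal{E}\big]\;\ge\;p^d\,e^{-4d}\,\frac{d}{120}\,4^{-k/d}.
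\end{align}

\emph{The loss raises the risk.} Let $V$ consist of $y_i$ and the observations $O^t_{j\to b'}$ behind the other $d_v-2$ checks $b'$. Let $f_0$ and $f_1$ be the densities of its LLR given $x_i=0$ and $x_i=1$; both are continuous. Each check $b'$ contributes an LLR of magnitude at most one with probability at least $p$. Given $x_i=0$, this probability is at least $(1-\tanh\frac12)\,p\ge p/2$, and the checks are independent. Adding the Gaussian channel LLR, we conclude that $f_0\ge c$ on $[-B-2,B+2]$.

If $V$ is combined with a conditionally independent observation of posterior bias $\theta$, the numerator in the definition of $r(u)$ equals $\E[G(\theta)]$, where
\[
G(\theta)=\int\min\big\{(1+\theta)f_0(z),\;e^u(1-\theta)f_1(z)\big\}\,dz .
\]
Differentiating twice gives
\[
G''(\theta)=-\frac{2\,(f_0+e^uf_1)(u-2\tanh^{-1}\theta)}{1-\theta^2}.
\]
Thus $G$ is concave, and $G''\le-c$ on $[-3/4,3/4]$. The remainder
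\[
G(\widehat\Theta)+G'(\widehat\Theta)(\Theta-\widehat\Theta)-G(\Theta)
\]
is therefore nonnegative. It is at least $c\,(\Theta-\widehat\Theta)^2$ whenever $|\Theta|\le1/2$, and in particular on $\mathcal{E}$. Its middle term has mean zero. By~\eqref{EqMse}, we obtain $\E[G(\widehat\Theta)]-\E[G(\Theta)]\ge c\,4^{-k/d}$.

Here $\E[G(\Theta)]$ is the numerator for $\widetilde O^{t+1}_{i\to a}$, and $\E[G(\widehat\Theta)]$ is the numerator for the pair $(V,Z^t_{b\to i})$. The observation $O^{t+1}_{i\to a}$ is a function of that pair, and the denominator $\min\{1,e^u\}$ is at most one. The lemma follows.

\section{Proof of Lemma~\ref{LemQuant}}\label{AppQuant}

Let $\nu$ be the distribution of $\Lambda$ given the bit zero, and let $N=\lceil\sqrt{K'/\delta}\,\rceil$. Then $\nu((N,\infty))\le\delta$. Take $0,1,\ldots,N$ as cut points. For each integer $0\le n<N$ with $p_n:=\nu((n,n+1))>0$, let $M_n=\lceil\sqrt{p_n/\delta}\,\rceil$. Add $M_n-1$ equally spaced cut points in $(n,n+1)$, and at most $M_n-1$ further cut points at quantiles of $\nu$. These can be chosen so that every open gap in $(n,n+1)$ has length at most $1/M_n$ and mass at most $p_n/M_n$.

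By the Cauchy--Schwarz inequality,
\[
\sum_n\sqrt{p_n}\;\le\;\Big(\sum_n(1+n)^2p_n\Big)^{1/2}\Big(\sum_n(1+n)^{-2}\Big)^{1/2},
\]
which is bounded in terms of $K'$. Hence there are $\order(\delta^{-1/2})$ cut points.

The quantizer reports the sign of $\Lambda$ and the largest cut point not exceeding $|\Lambda|$. For $u\ge0$, let $z$ be the first cut point above $u$, or $z=\infty$ if there is none. The quantizer output determines whether $\Lambda<z$. Therefore
\begin{align*}
r_{\overline W}(u)\;&\le\;\Prob_0(\Lambda<z)+e^u\,\Prob_1(\Lambda\ge z)\;=\;r_W(u)+\E_0\big[1-e^{u-\Lambda}\,;\,u<\Lambda<z\big]\\
&\le\;r_W(u)+\min\{1,z-u\}\,\nu((u,z))\;\le\;r_W(u)+\delta .
\end{align*}
Negative $u$ follow by symmetry.

\begin{thebibliography}{99}\small

\bibitem{AFKZ} R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger. Linear codes, target function classes, and network computing capacity. \emph{IEEE Trans. Inf. Theory}, 59, 2013.

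\bibitem{Bla} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.

\bibitem{Gal} R.~G. Gallager. Low-density parity-check codes. \emph{IRE Trans. Inf. Theory}, 8, 1962.

\bibitem{GR} V.~C. Gaudet and A.~C. Rapley. Iterative decoding using stochastic computation. \emph{Electronics Letters}, 39, 2003.

\bibitem{GMT} B.~Green, F.~Manners, and T.~Tao. Sumsets and entropy revisited. \emph{Random Structures \& Algorithms}, 2025.

\bibitem{JKLM} V.~Jain, F.~Koehler, J.~Liu, and E.~Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. In \emph{COLT}, 2019. arXiv:1905.10031.

\bibitem{KMSY} S.~Kannan, E.~Mossel, S.~Sanyal, and G.~Yaroslavtsev. Linear sketching over $\mathbb{F}_2$. In \emph{Computational Complexity Conference}, 2018.

\bibitem{KT} A.~Kartowsky and I.~Tal. Greedy-merge degrading has optimal power-law. \emph{IEEE Trans. Inf. Theory}, 65, 2019.

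\bibitem{KM} J.~K\"orner and K.~Marton. How to encode the modulo-two sum of binary sources. \emph{IEEE Trans. Inf. Theory}, 25, 1979.

\bibitem{KRI} S.~Kudekar, T.~Richardson, and A.~Iyengar. Analysis of saturated belief propagation decoding of low-density parity-check codes. arXiv:1412.8090, 2014.

\bibitem{LLR} I.~Land, G.~Lechner, and L.~K. Rasmussen. Decoding of LDPC codes with binary vector messages and scalable complexity. In \emph{IEEE ISIT}, 2008.

\bibitem{LPK} G.~Lechner, T.~Pedersen, and G.~Kramer. Analysis and design of binary message-passing decoders. arXiv:1004.4020, 2010.

\bibitem{Mas} J.~L. Massey. Guessing and entropy. In \emph{IEEE ISIT}, 1994.

\bibitem{NG} B.~Nazer and M.~Gastpar. Computation over multiple-access channels. \emph{IEEE Trans. Inf. Theory}, 53, 2007.

\bibitem{NI} N.~Noorshams and A.~Iyengar. A novel stochastic decoding of LDPC codes with quantitative guarantees. arXiv:1405.6353, 2014.

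\bibitem{RU} T.~Richardson and R.~Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{QSD} Stochastic decoding of quantum LDPC codes. arXiv:2612.06457, 2026.

\bibitem{TGM} S.~Sharifi Tehrani, W.~J. Gross, and S.~Mannor. Stochastic decoding of LDPC codes. \emph{IEEE Commun. Letters}, 10, 2006.

\bibitem{Win} C.~Winstead, A.~Rapley, V.~C. Gaudet, and C.~Schlegel. Stochastic iterative decoders. arXiv:cs/0501090, 2005.

\bibitem{YZ} G.~Yaroslavtsev and S.~Zhou. Approximate $\mathbb{F}_2$-sketching of valuation functions. In \emph{APPROX/RANDOM}, 2019.

\end{thebibliography}

\end{document}
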